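# A Universal Generator for Pólya Frequency Distributions and the Extremal Role of the Normal Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study rejection from envelopes with a uniform center and exponential or geometric pieces when the target is a Pólya frequency (PF) distribution, such as the binomial, Poisson or hypergeometric. For PF densities, with points of contact at any prescribed levels on both sides of the mode, the normal density is the unique worst case. In particular, three parts suffice for at most $2/\sqrt\pi=1.128\ldots$ expected iterations. For discrete PF distributions the same constants hold in the limit as the modal probability tends to zero. We also give a generator for all discrete PF distributions with known mode. Its set-up evaluates at most nine unnormalized probabilities, and its expected number of iterations is at most $\sqrt2$.

**AMS Subject Classification:** 65C10, 60E15, 15B48.

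**Key Words:** Random number generation, Pólya frequency distributions, total positivity, rejection method.

## 1. Introduction

A distribution on the integers with probabilities $p_k$ is a *Pólya frequency* (PF) distribution if every minor of the matrix $(p_{j-i})$ is nonnegative. The minors of order two alone express log-concavity. By Edrei's product representation [5], the PF distributions are exactly the weak limits of sums of an integer and finitely many independent Bernoulli, geometric and negated geometric variables. They include the binomial, Poisson and hypergeometric distributions (see [11]) and the negative binomial distribution with integer shape parameter. Similarly, a log-concave density $f$ is PF if $\det(f(x_i-y_j))\ge0$ for all $n$ and almost all $x_1<\dots<x_n$, $y_1<\dots<y_n$. Examples are the normal, logistic and Gumbel densities, and convolution preserves the property [9].

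Hörmann's Algorithm DLC [7] samples from a discrete log-concave distribution with mode $m$ by rejection from an envelope with a uniform center and two geometric tails. It first tries the points of contact that are best for the normal distribution, which is the limit of the classical families, and falls back on a minimax choice if the envelope is too large. Both choices need the normalized value $p_m$. The guaranteed expected number of iterations is $3.164+p_m$, yet the values reported in [7] for the four families above are below 1.2.

What do the higher minors imply for such envelopes? Is the normal distribution, chosen in [7] as a typical case, in fact the worst one? We show that it is the worst PF density when the points of contact lie at prescribed levels, and that the same holds on the integers in the limit $p_m\to0$. The higher minors also make the fall-back step and the normalizing constant unnecessary: five probabilities around the mode determine points of contact that are good for every discrete PF distribution.

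## 2. The Method

A geometric tangent is determined by a ratio $p_k/p_{k-1}$, and log-concavity says that these ratios decrease. Our results rest on an inequality between four of them. For $i<j$ put
$$[i,j]=\frac{p_ip_{j-1}-p_{i-1}p_j}{j-i}\ge0 .$$

**Theorem 1:** *For a discrete PF distribution and integers $h<i<j<l$,*
$$[h,i]\,[j,l]\;\le\;[h,j]\,[i,l]\;\le\;[h,l]\,[i,j].\tag{1}$$

**Proof:** Let $M_{ij}=(j-i)[i,j]$. The Plücker relation $M_{hj}M_{il}=M_{hi}M_{jl}+M_{hl}M_{ij}$ shows that the middle term of (1) is a convex combination of the outer terms with positive weights. So it is enough to prove the first inequality.

For four Laurent series on $|z|=1$, let $\langle F_1,F_2,F_3,F_4\rangle$ be the determinant of their coefficients of $z^h,z^i,z^j,z^l$. Put $P(z)=\sum p_kz^k$ and $E=\langle P,zP,zP',zP+z^2P'\rangle$. The columns of $E$ are $(p_k,p_{k-1},kp_k,kp_{k-1})$. Laplace expansion and the Plücker relation give
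$$\begin{aligned}E&=(hi+jl)M_{hi}M_{jl}-(hj+il)M_{hj}M_{il}+(hl+ij)M_{hl}M_{ij}\\&=(i-h)(l-j)(j-h)(l-i)\big([h,i][j,l]-[h,j][i,l]\big).\end{aligned}$$
We must show $E\le0$. By Edrei's theorem we may assume
$$P(z)=Kz^s\prod_{a=1}^n(1+x_az)^{\varepsilon_a},$$
where $\varepsilon_a=1$, $x_a>0$ for a Bernoulli summand, and $\varepsilon_a=-1$, $x_a<0$ for a geometric summand of either sign.

Let $P_a=P/(1+x_az)$ and, for $a\neq b$, $P_{ab}=P_a/(1+x_bz)$. Since $x_azP_a=P-P_a$, modulo the span of $P$ and $zP$ we have
$$zP'\equiv-\sum_a\varepsilon_aP_a,\qquad z^2P'\equiv\sum_b\varepsilon_bP_b/x_b .$$
Therefore
$$E=-\sum_{a<b}\varepsilon_a\varepsilon_b\Big(\frac1{x_b}-\frac1{x_a}\Big)\langle P,zP,P_a,P_b\rangle .$$
The series $P,zP,P_a,P_b$ are multiples of $P_{ab}$ by polynomials of degree at most three, whose coefficient matrix has determinant $(x_a-x_b)(x_ax_b)^2$. Hence
$$E=-\sum_{a<b}|x_ax_b|\,(x_a-x_b)^2\,\langle P_{ab},zP_{ab},z^2P_{ab},z^3P_{ab}\rangle .$$
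Division by $1+x_az$ removes a Bernoulli summand or adds a geometric one. Thus $P_{ab}$ is a real multiple of the generating function of a PF distribution, and each of the last determinants is nonnegative. □

**Remark:** For sums of Bernoulli and Poisson variables, $E\le0$ is contained in the total nonnegativity of the Hurwitz-type matrix with rows $P,zP',zP,z^2P',\dots$ ([6, Theorem 4.29], [4, Theorem 1.2]). By [4] that matrix is no longer totally nonnegative if $P$ has a pole, so geometric summands need the argument above. For the binomial, the Poisson and every negative binomial distribution the rows of $E$ are linearly dependent, and (1) holds with equality.

We treat densities first. Let $f$ have maximum $f^*$, and for $t>0$ let $x_-(t)<x_+(t)$ be the ends of the interval $\{f>f^*e^{-t}\}$. By log-concavity, $x_+$ and $-x_-$ are concave and nondecreasing. Comparisons of level widths with those of a quadratic potential are familiar from the study of period functions (cf. [12]). We need the following one.

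**Lemma:** *For every PF density there is a $\sigma\ge0$ such that the two functions $C_\pm(t)=\pm x_\pm(t)-\sigma\sqrt{2t}$ are convex and $C=C_++C_-\ge0$. In particular, $x_+$ and $x_-$ are differentiable.*

**Proof:** Assume first that $f$ is the convolution of a PF density with a normal density. Then $f$ is positive and analytic, so $u=-f'/f$ is strictly increasing.

Apply Theorem 1 to the probabilities proportional to $f(k\delta)$. Their ratios are $1-\delta u(k\delta)+O(\delta^2)$. Letting $\delta\to0$, we see that (1) holds for the divided differences $u[x,y]$ at any four increasing points. Merging the two inner points gives $u'>0$. Merging the first two and the last two gives
$$u'(x)u'(y)\le u[x,y]^2,$$
which expresses that $u$ has nonpositive Schwarzian derivative.

Define $w$ by $w(u(x))=\sqrt{u'(x)}$. For $v_1<v_2$ the last inequality reads
$$\int_{v_1}^{v_2}\frac{ds}{w(s)^2}\le\frac{v_2-v_1}{w(v_1)w(v_2)}=\int_{v_1}^{v_2}\frac{ds}{\ell(s)^2},$$
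where $\ell$ is the chord of $w$. Thus $w$ cannot lie strictly below a chord throughout the interior of its interval, and so $w$ is concave.

Put $\sigma=1/w(0)$, $v=u(x_+(t))$ and $\rho=w(0)/w(v)$. Replacing $w$ by its chord on $[0,v]$ gives
$$t=\int_0^v\frac{s\,ds}{w(s)^2}\le\frac{v^2}{w(v)^2}\,\frac{\rho-1-\log\rho}{(\rho-1)^2}\le\frac{v^2}{2w(v)^2\rho^{2/3}},$$
with the quotient in $\rho$ read as $1/2$ at $\rho=1$. For the last step, note that $\varphi(\rho)=(\rho-1)^2\rho^{-2/3}-2(\rho-1-\log\rho)$ satisfies $\varphi(1)=\varphi'(1)=0$ and
$$\tfrac12\rho^2\varphi''(\rho)=\tfrac29\rho^{4/3}+\tfrac29\rho^{1/3}+\tfrac59\rho^{-2/3}-1\ge0$$
by the inequality of the arithmetic and geometric means. It follows that
$$-x_+''(t)=w(v)^2/v^3\le\sigma(2t)^{-3/2}.$$
This is the convexity of $C_+$, and reflection gives that of $C_-$. At the mode $m$, Taylor's formula yields $x_\pm(t)=m\pm\sigma\sqrt{2t}+bt+O(t^{3/2})$ with the same $b$ on both sides. Hence $C(0)=C'(0)=0$, and $C\ge0$.

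For general $f$, convolve with normal densities whose variances tend to zero. The convolutions are bounded by $f^*$ and converge to $f$ at its points of continuity. Therefore their maxima and their functions $x_\pm(t)$ converge. Their numbers $\sigma$ are bounded because $C(1)\ge0$, and we pass to the limit along a subsequence. Finally, a concave function that differs from a convex function by a smooth one is differentiable. □

Now fix levels $0<t_1<\dots<t_n$. Let $g$ be the minimum of $f^*$ and the $2n$ exponential tangents of $f$ at the points $x_\pm(t_i)$. Where $f$ jumps to zero, the tangent is vertical and cuts $g$ off. The expected number of iterations is $\int g$. For a normal density it equals
$$R=\sqrt{\frac2\pi}\int_0^\infty T(t)e^{-t}\,dt>1,\qquad T(t)=\min_i\frac{t+t_i}{\sqrt{2t_i}} .$$

**Theorem 2:** *For every choice of levels and every PF density, $\int g\le R$, with equality only for normal densities. In particular, the three-part envelope with $t_1=1$ has area at most $2/\sqrt\pi$.*

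**Proof:** Let $L_i^\pm$ be the tangent line of $\pm x_\pm$ at $t_i$. The interval $\{g>f^*e^{-t}\}$ has length $\min_iL_i^+(t)+\min_iL_i^-(t)$. The convex functions $C_\pm$ lie above their tangents, and $T$ is the minimum of the tangents of $\sqrt{2t}$. So this length is at most $2\sigma T(t)+C(t)$. The corresponding length for $f$ is $2\sigma\sqrt{2t}+C(t)$.

Integrate against $f^*e^{-t}\,dt$, and put $\alpha=\sqrt{2\pi}\,\sigma f^*$ and $\beta=f^*\int_0^\infty C(t)e^{-t}dt\ge0$. We get
$$1=\alpha+\beta,\qquad \int g\le\alpha R+\beta\le R .$$
Equality forces $C=0$. Then $C_+$ and $C_-$ are affine with opposite slopes. These slopes vanish because $x_+$ and $-x_-$ are nondecreasing, so $f$ is normal. □

**Remark:** The level $t_1=1$ is the optimal one for three parts. Over all log-concave densities its worst case is $e/(e-1)=1.58\ldots$ (see [2, Section VII.2.6] and [8]).

For a discrete distribution we use, on each side of the mode and for each $i$, the geometric sequence through the two neighbouring probabilities between which $p_k$ drops below $e^{-t_i}p_m$. If the outer one is zero, the envelope is cut off there. Let $g(k)$ be the minimum of $p_m$ and these $2n$ sequences.

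**Theorem 3:** *For fixed levels, the supremum of $\sum_kg(k)$ over all discrete PF distributions with $p_m\le\varepsilon$ tends to $R$ as $\varepsilon\to0$.*

**Proof:** Take any sequence of PF distributions with $p_m\to0$. For each one, let $F$ be the log-linear interpolation of the values $p_{m+k}/p_m$ at the points $kp_m$, extended by zero outside the convex hull of the support. Let $G$ be the envelope of $F$ formed by the constant 1 and the chosen tangents. Both functions are unimodal with maximum 1, so
$$\Big|\int F-1\Big|\le p_m,\qquad\Big|\int G-\sum_kg(k)\Big|\le p_m .$$

The functions $\pm x_\pm$ of $F$ are nonnegative, nondecreasing and concave, and $\int_0^\infty(x_+-x_-)e^{-t}dt\le2$. Hence they are bounded by $2e\max(1,t)$ and converge along a subsequence. By dominated convergence, their limits describe a log-concave density $f$ with maximum 1. Moreover, $F\to f$ locally uniformly away from at most two points. Thus
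$$f(x-y)=\lim F\big(p_m(\lfloor x/p_m\rfloor-\lfloor y/p_m\rfloor)\big)$$
almost everywhere, and $f$ is PF.

By the Lemma, the limits of $\pm x_\pm$ are differentiable, so the supporting lines at the $t_i$ converge to their tangents. Therefore $\int G$ tends to the area of the envelope of $f$, which is at most $R$ by Theorem 2. For symmetric binomial distributions $f$ is normal and the limit equals $R$. □

**Remark:** The passage to the limit is necessary. The generating function $(1+z)^6(1+3z+z^2)/320$ gives the PF probabilities $(1,9,34,71,90,71,34,9,1)/320$. For the single level $t_1=1$, summation over all integers gives $\sum g(k)=362.48/320=1.13275>2/\sqrt\pi$.

We now give a bound for all discrete PF distributions, with points of contact that need no search. Let $m$ be a mode, $q_j=p_{m+j}/p_m$, and $r_j=q_j/q_{j-1}$ for $j\ge1$, where $0/0=0$. From here on a prime denotes the same quantity for the distribution reflected at $m$. Fix $c\ge1$ and put
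$$\begin{gathered}D=(1-r_2)(1-r_1r_1')+(1-r_1')(r_1-r_2),\qquad\theta=\frac{2(1-r_1')(r_1-r_2)}{D},\\A=\frac{2(r_1-r_2)(1-r_1r_1')(1-r_2r_1')}{D^2},\qquad k=\max\big(2,\lceil\theta+c\sqrt A\,\rceil\big).\end{gathered}\tag{2}$$
The number $A$ plays the part of a local variance. On the right of the mode we take the envelope of [7],
$$g(m+j)=p_m\min\big(1,\;q_{k-1}r_k^{\,j-k+1}\big),\qquad j\ge0 .$$
If $r_k=0$, this means $p_m$ for $j<k-1$, $p_{m+k-1}$ for $j=k-1$, and zero for $j\geq k$. On the left we use the primed quantities. Log-concavity implies that $g$ dominates the probabilities.

**Theorem 4:** *For every discrete PF distribution, $D$ and $D'$ are positive and*
$$\sum_jg(j)\le\kappa(c)=\tfrac14\sqrt{(c^2+c^{-2}+2)(c^2+c^{-2}+6)} .$$
*In particular, $\kappa(1)=\sqrt2$ and $\kappa(\sqrt2)=3\sqrt{17}/8<1.547$.*

**Proof:** Let $m=0$. Suppose that $i-1,i,i+1$ are all modes. Let $h$ be the smallest and $l-1$ the largest mode. Then $[h,i][i+1,l]>0=[h,l][i,i+1]$, contradicting (1). Hence $r_2,r_2',r_1r_1'<1$, and $D,D'>0$.

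Put
$$d_j=q_{j-1}-q_j,\qquad y_j=j-\theta,\qquad Z=1/p_m,\qquad\delta=1-\theta-\theta',$$
and $\mu_j=1/(1-r_j)$ for those $j\ge1$ with $r_j<1$. All sums involving $d_j$ run over the $j\ge1$ with $d_j>0$. We first show that $\delta\ge0$, that
$$\mu_i-\mu_j\le A\Big(\frac1{y_i}-\frac1{y_j}\Big)\qquad(2\le i<j,\ q_{j-1}>0),\tag{3}$$
and that
$$\sum d_jy_j+\sum d_j'y_j'=Z+\delta,\qquad\sum\frac{d_jA}{y_j}+\sum\frac{d_j'A'}{y_j'}\le Z-\delta .\tag{4}$$

Assume for the moment that the mode is unique. Extend $\mu$ by $\mu_{1-j}=1-\mu_j'$ for $j\ge1$. Then $\mu_jd_j=q_{j-1}$ for all $j$, and so
$$(j-i)[i,j]=p_m^2(\mu_i-\mu_j)d_id_j .$$
Let $N=\mu_1-\mu_0=\mu_1+\mu_1'-1\ge1$ and $\Delta=\mu_1-\mu_2\in[0,N)$. The formulas (2) become
$$\theta=\frac{2\Delta}{N+\Delta},\qquad A=\theta(1-\theta)N .$$
If $\Delta,\Delta'>0$, then (1) for the indices $-1,0,1,2$ says $4\Delta\Delta'\le(N-\Delta)(N-\Delta')$. This is $\theta\theta'\le(1-\theta)(1-\theta')$, that is, $\delta\ge0$. If $\Delta$ or $\Delta'$ vanishes, $\delta\ge0$ is immediate.

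We prove (3), including the case $i=1$. If $\Delta=0$, then $A=0$ and $[1,2]=0$. Since $[0,1]>0$, inequality (1) for $0,1,2,j$ gives $\mu_j=\mu_2$ whenever $j\geq3$ and $q_{j-1}>0$, as required.

If $\Delta>0$, then $0<\theta<1$, and $y_j/d_j>0$ for all $j\ge0$ with $d_j\ne0$. For these indices the slopes
$$a_{ij}=\frac{\mu_i-\mu_j}{1/y_i-1/y_j}=\frac{[i,j]}{p_m^2}\,\frac{y_i}{d_i}\,\frac{y_j}{d_j}$$
are nonnegative and also satisfy (1). The choice of $\theta$ and $A$ makes $a_{01}=a_{12}=A$, hence $a_{02}=A$. For $j\ge3$, the indices $0,1,2,j$ give $a_{2j}\le a_{1j}$. But $a_{1j}$ is a convex combination of $A$ and $a_{2j}$ with positive weights, so $a_{2j}\le a_{1j}\le A$. For $3\le i<j$, the indices $1,2,i,j$ now give $Aa_{ij}\le a_{1i}a_{2j}\le A^2$. This proves (3) for all $i\ge1$.

With $S=\sum_{j\ge0}q_j$ we have
$$\sum d_j=1,\qquad\sum jd_j=\sum\mu_jd_j=S,\qquad S+S'=Z+1 .$$
The equation in (4) follows. The case $i=1$ of (3) reads $A/y_j\le\mu_j-\mu_1+\theta N$. Hence the second sum in (4) is at most
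$$(Z+1)-(N+1)+(\theta+\theta')N=Z-N\delta\le Z-\delta .$$

If there are two modes, replace $p_j$ by probabilities proportional to $p_jz^j$, with $z$ close to 1 and such that 0 becomes the only mode. This preserves log-concavity and (1). As $z\to1$, the numbers $\theta,A,Z,d_j$, the $\mu_j$ with $j\ge2$, and their primed versions converge. So $\delta\ge0$, (3) and (4) persist, the inequality in (4) by Fatou's lemma. Note that $y_1=(1-r_1)(1-r_2r_1')/D$ is positive whenever $d_1$ is.

We can now estimate the envelope. On the right of the mode,
$$\begin{aligned}\sum_{j\ge1}\Big(\frac{g(j)}{p_m}-q_j\Big)&\le\sum_{j=1}^{k-2}(1-q_j)+q_{k-1}\mu_k-\sum_{j\ge k-1}q_j\\&=\sum_{i\le k-2}d_i(y_{k-1}-y_i)+\sum_{i>k}d_i(\mu_k-\mu_i)\\&\le\sum_{i\le k-2}d_i\big(c\sqrt A-y_i\big)+\sum_{i>k}d_i\Big(\frac{\sqrt A}c-\frac A{y_i}\Big).\end{aligned}$$
The last step uses (3), $y_k\ge c\sqrt A$, and $y_{k-1}<c\sqrt A$ when $k\ge3$.

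Put $\eta=(c^2-c^{-2})/4$, $c_1=(\kappa-1-\eta)/2$ and $c_2=(\kappa-1+\eta)/2$. Then
$$4(1+c_1)c_2=c^2,\qquad4c_1(1+c_2)=c^{-2},\qquad0<c_1\le c_2 .$$
By the inequality of the arithmetic and geometric means, both $c\sqrt A-y$ and $\sqrt A/c-A/y$ are at most $c_1y+c_2A/y$ for all $y>0$. Adding the two sides of the mode and using (4), we obtain
$$Z\sum_jg(j)-Z\le c_1(Z+\delta)+c_2(Z-\delta)\le(\kappa-1)Z .\qquad\square$$

**Remark:** The proof uses only log-concavity and (1). Theorem 4 therefore also covers the negative binomial distribution with any real shape parameter at least 1.

## 3. The Algorithm

The algorithm needs a mode $m$ and weights $w_j$ proportional to $p_j$, with $w_j=0$ outside the support. It uses them only through $q_j=w_{m+j}/w_m$. The constant $c$ is 1 or $\sqrt2$.

**Algorithm DPF:**

**1:** [*Set-up*] Evaluate $q_{-2},\dots,q_2$. Carry out steps 1.1 to 1.3 for $s=+1$ and $s=-1$.

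**1.1:** [*Point of contact*] Set $r_1\leftarrow q_s$, $r_1'\leftarrow q_{-s}$ and $r_2\leftarrow q_{2s}/q_s$ (zero if $q_s=0$). Compute $k$ from (2).

**1.2:** [*Geometric tangent*] Set $a\leftarrow q_{s(k-1)}$ and $\rho_s\leftarrow q_{sk}/a$ (zero if $a=0$).

**1.3:** [*Border, height and mass of the tail*] If $\rho_s=0$, set $b_s\leftarrow k-1$ and $h_s\leftarrow a$. Otherwise set $i\leftarrow\min(k-2,\lfloor\log a/\log\rho_s\rfloor)$, $b_s\leftarrow k-1-i$ and $h_s\leftarrow a\rho_s^{-i}$. In both cases set $v_s\leftarrow h_s/(1-\rho_s)$.

**1.4:** [*Mass of the center*] Set $v_0\leftarrow b_{+1}+b_{-1}-1$.

**2:** [*Variate generation*] Choose $s\in\{-1,0,+1\}$ with probabilities proportional to $v_s$.

**2.1:** [*Center*] If $s=0$, generate $J$ uniformly on $\{1-b_{-1},\dots,b_{+1}-1\}$, set $H\leftarrow1$ and go to step 2.3.

**2.2:** [*Tails*] Generate $U$ uniformly on $(0,1)$ and set $G\leftarrow\lfloor\log U/\log\rho_s\rfloor$ (zero if $\rho_s=0$). Set $J\leftarrow s(b_s+G)$ and $H\leftarrow h_s\rho_s^{\,G}$, where $0^0=1$.

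**2.3:** [*Acceptance test*] Generate $V$ uniformly on $(0,1)$. If $VH<q_J$, return $m+J$. Otherwise go to step 2.

In exact arithmetic the output has the required distribution, and by Theorem 4 the expected number of iterations is at most $\kappa(c)$. The set-up evaluates at most nine weights, and each iteration evaluates one more. The squeezes of [7] can be added between the mode and the points of contact.

## 4. Comparison of algorithms

The table lists guaranteed bounds for the expected number of iterations. All the generators need the mode. The first three apply to larger classes than ours.

| Generator | Class | Further information needed | Bound |
|---|---|---|---|
| Devroye [3] | log-concave | normalizing constant | $4+p_m$ |
| DLC [7] | log-concave | normalizing constant | $3.164+p_m$ |
| Leydold [10] | $T_{-1/2}$-concave | normalizing constant (and distribution function at the mode) | 4 (2) |
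| DPF, $c=\sqrt2$ | PF | none | 1.547 |
| DPF, $c=1$ | PF | none | 1.415 |

For log-concave distributions, the normalizing constant cannot be dropped without cost. Chewi et al. [1] consider such distributions on $\{1,\dots,n\}$ with mode 1. They prove that a deterministic set-up needs of order $\log\log n$ unnormalized evaluations to guarantee at most two expected iterations. Theorem 4 shows that nine suffice on the PF class, whatever the support.

The bounds for DPF do not hold for DLC, even on the PF class. If $m=0$, $p_0\ge0.564$ and the support is $\{0,1,2,\dots\}$, the first envelope of DLC has mass $p_0^2/(p_0-p_1)$. For the Poisson distribution with mean 0.57 this is 1.315, so the figure 1.2 observed in [7] does not hold for all parameters. DPF needs 1.016 iterations there. For a Bernoulli variable with success probability 0.435 plus a Poisson variable with small mean, DLC needs more than 2.4 iterations.

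The choice $c=\sqrt2$ keeps the advantage of tuning to the normal distribution. If $p_{m\pm1}>0$, then (2) gives $A=A'=\lambda$ for the Poisson distribution and $A=A'=(n+1)p(1-p)$ for the binomial distribution. For these families the expected number of iterations therefore tends to $2/\sqrt\pi$ as the variance grows. For the example $n=100$, $p=0.2$ of [7], the points of contact are 13 and 26, and the expected number of iterations is about 1.13. We have not made comparative timings.

## 5. Conclusions

For envelopes that touch at prescribed levels on both sides of the mode, the normal density is the unique worst case among PF densities. It remains the worst case for discrete PF distributions in the limit $p_m\to0$. The inequality behind these facts also gives a discrete generator with at most $\sqrt2$ expected iterations that needs the mode but no normalizing constant, search or fall-back step. We do not claim that $\sqrt2$ is sharp, and we have not determined the exact worst case of three-part envelopes over all discrete PF distributions.
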